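\documentclass[12pt]{article}
\usepackage{amsfonts, amsmath, amsthm, amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remarks}{Remarks}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\vskip 5mm\noindent #1\par\nopagebreak\vskip 2mm}
\newcommand{\bib}{\vskip 2mm\noindent}

\begin{document}

\noindent THE FASTEST RATE FOR ESTIMATORS OF THE SLOPE IN SIMPLE LINEAR EV REGRESSION MODELS

\vskip 3mm
\noindent Key Words: EV regression models; convergence rate; lower bound; Hausdorff dimension; irrationality exponent.

\vskip 3mm
\noindent 2020 MR Subject Classification: Primary 62F12, Secondary 62J05, 28A78.
\begin{center}
Claude\\
Autonomous unpublished manuscript
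\end{center}

\head{ABSTRACT}

We determine how far the norming $\sqrt{S_n}$ of the LS slope estimator can be improved in the simple linear errors-in-variables (EV) model, when the design dispersion $S_n$ satisfies $n/\sqrt{S_n}\to0$ and the errors have finite variance and a known square-integrable joint density. If $a\le3/2$, every estimator misses the norming $n^2(\log n)^{-a}\sqrt{S_n}$ at almost every parameter value, for some small perturbation of any given design. If $a>3/2$, this norming is attained for a suitable error law, at all parameter values and for all designs that satisfy a regularity condition. For such designs and $g>2$, the slopes at which $n^g\sqrt{S_n}$ is locally attainable along a subsequence have Hausdorff dimension at most $3/(g+1)$. This is sharp: for one error law the critical value of $g$ at every slope is $3\omega/2-1$, where $\omega$ is the irrationality exponent of the slope.

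\head{1. INTRODUCTION}

A central limit theorem gives the convergence rate of one estimator, and other estimators may converge faster. In location and ordinary regression models this happens when the error density is irregular, see e.g.\ Ibragimov and Has'minskii (1981), Smith (1994) and Compton and Schramm (2026). Here we study how much faster they can converge when the regressor is also observed with error.

We consider the simple linear EV model
\begin{equation}\label{model}
\eta_i=\theta+\beta x_i+\varepsilon_i,\qquad \xi_i=x_i+\delta_i,\qquad 1\le i\le n,
\end{equation}
where
\begin{description}
\item{(a)} $\theta$, $\beta$ and the design $x=(x_1,x_2,\ldots)$ are nonrandom and unknown;
\item{(b)} the errors $W_i=(\delta_i,\varepsilon_i)$ are i.i.d., centred and of finite variance, and the two coordinates may be dependent;
\item{(c)} only the pairs $(\xi_i,\eta_i)$ are observed.
\end{description}
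Thus $\eta_i=\theta+\beta\xi_i+\nu_i$ with $\nu_i=\varepsilon_i-\beta\delta_i$. Put
$$
S_n=\sum_{i=1}^n(x_i-\bar x_n)^2,\qquad \tau_n=\sqrt{S_n/n},\qquad
\hat\beta_n=\frac{\sum_{i=1}^n(\xi_i-\bar\xi_n)(\eta_i-\bar\eta_n)}{\sum_{i=1}^n(\xi_i-\bar\xi_n)^2}.
$$

Liu and Chen (2005) showed that $S_n/n\to\infty$ is the condition for consistency of the LS estimator $\hat\beta_n$. Miao, Yang and Shen (2007) proved that $\sqrt{S_n}(\hat\beta_n-\beta)\xrightarrow{d}N(0,\operatorname{Var}\nu_1)$ if
\begin{equation}\label{A}
n/\sqrt{S_n}\to0,
\end{equation}
$\max_{i\le n}|x_i-\bar x_n|=o(\sqrt{S_n})$, and the errors have a moment of some order greater than two. Later, Martsynyuk (2007) gave Studentized limit theorems for modified LS estimators, Martsynyuk (2013) studied consistency and its rate for errors of possibly infinite variance, and Zhang, Liu, Yu and Hu (2020) obtained asymptotic normality for dependent error sequences. These works concern particular estimators. For normal errors the order $\sqrt{S_n}$ cannot be improved in the minimax sense, even if the $x_i$ are revealed. We know of no earlier bound for all estimators that holds for each error law in a class without smoothness assumptions.

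The purpose of this paper is to prove such a bound and to show that it is exact. The variable $\nu_i$ is a projection of the planar error $W_i$, in a direction set by $\beta$, and a planar density cannot have very rough projections in many directions. This principle comes from the projection theorems of Marstrand (1954), Kaufman (1968) and Falconer (1982). Condition (\ref{A}) lets us use it, because it allows the unknown $x_i$ to move by as much as the largest error without changing $S_n$ asymptotically.

For errors with $p$ moments and a joint density in $L^q$, in the range (\ref{range}) below, Section 2 gives a series test for the attainable rates. Section 3 finds the largest possible dimension of the set of slopes that admit a faster rate. Section 4 shows that independence of $\delta_i$ and $\varepsilon_i$ does not lower the exponent, and that no polynomial bound holds without measurement error. The error law is treated as known throughout. This strengthens the lower bounds, while the estimators in the examples are built for their particular laws.

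\head{2. THE FASTEST RATE FOR THE ESTIMATORS OF PARAMETER $\beta$}

We fix $p$ and $q$ such that
\begin{equation}\label{range}
2\le p<\infty,\qquad q>1,\qquad \kappa:=\frac1p+\frac1{q-1}>1 .
\end{equation}
This covers all $1<q\le2$, and all $1<q<3$ when $p=2$. Put $\sigma=1+\kappa+1/p$. Let $\FF$ be the class of centred laws of $W_1$ with $\ee|W_1|^p<\infty$ and a density $f\in L^q(\rr^2)$. A design is called \emph{regular} if it satisfies (\ref{A}) and
\begin{equation}\label{B}
\max_{i\le n}|x_i-\bar x_n|=O(\tau_n).
\end{equation}
An example is $x_i=i^a$ with $a>1/2$.

If a design $x^0$ satisfies (\ref{A}) and
\begin{equation}\label{near}
\max_{i\le n}|x_i-x_i^0|\le\sqrt n,
\end{equation}
then $|\sqrt{S_n(x)}-\sqrt{S_n(x^0)}|\le n$. Hence $S_n(x)/S_n(x^0)\to1$ uniformly, and (\ref{B}) also passes uniformly from $x^0$ to $x$. Whenever $x^0$ is given, $S_n$ and $\tau_n$ are computed from it.

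Below, $c$ and $C$ are positive constants that may change from line to line, and $\hat\psi(s)=\int e^{\mathrm{i}su}\psi(u)\,du$. We fix an even $C^\infty$ probability density $\phi$, positive on $(-1,1)$ and zero elsewhere, and write $\phi_A=A^{-1}\phi(\cdot/A)$. For $0<d\le1$, a \emph{$d$-measure} is a compactly supported Borel measure $\mu$ on $\rr$ with $\mu(I)\le|I|^d$ for all intervals $I$.

We first record a form of the large sieve inequality of Gallagher (1967).

\begin{lem}\label{sieve}
If $\psi\in L^2$ vanishes outside $[-A,A]$ and $\mu$ is a $d$-measure, then for all $s$ and all $t\ne0$,
$$\int|\hat\psi(s+\beta t)|^2\,\mu(d\beta)\le6\pi A\,(A|t|)^{-d}\,\|\psi\|_2^2 .$$
\end{lem}

\begin{proof}
Divide $\rr$ into intervals $I$ of length $1/A$. Each set $\{\beta:s+\beta t\in I\}$ has measure at most $(A|t|)^{-d}$. Also $\sup_I|\hat\psi|^2\le A\int_I|\hat\psi|^2+2\int_I|\hat\psi\hat\psi'|$. Sum over $I$, and use $\|\hat\psi\|_2^2=2\pi\|\psi\|_2^2$ and $\|\hat\psi'\|_2\le A\|\hat\psi\|_2$.
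\end{proof}

\begin{thm}\label{main}
Assume (\ref{range}). Let $G_n>0$ be nondecreasing, and consider the series
\begin{equation}\label{test}
\sum_{n\ge1}\frac1{n^2}\Big(\frac{G_n}{\sqrt n}\Big)^{1/\kappa}.
\end{equation}

(i) Suppose that it diverges. Take any law in $\FF$, any design $x^0$ satisfying (\ref{A}), and any estimators $T_n$, which may depend on both. Then for Lebesgue almost every $(\theta,\beta)$ there is a design $x$, with $|x_i-x_i^0|\le\sqrt i$ for all $i$, under which $G_n\sqrt{S_n}(T_n-\beta)$ is not bounded in probability.

(ii) Suppose that it converges. Then there are a law in $\FF$ and estimators $T_n$ such that, for every $(\theta,\beta)$ and every regular design,
$$G_n\sqrt{S_n}(T_n-\beta)\xrightarrow{\pp}0 .$$
\end{thm}

\begin{remarks}
The gain $G_n=n^{\kappa+1/2}(\log n)^{-a}$ is therefore possible exactly when $a>\kappa$. For $p=q=2$ we have $\kappa=3/2$, and the critical gain is $n^2(\log n)^{-3/2}$. For $p>2$, the example in (ii) satisfies every hypothesis of the theorem of Miao, Yang and Shen (2007). The error of the LS estimator in that example is thus of exact order $S_n^{-1/2}$.
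\end{remarks}

\begin{proof}[Proof of Theorem \ref{main}(i)]
We perturb the design at random and compare two parameter values, by the two-point method of Le Cam (1973). For an integrable $F\ge0$ on $\rr^2$ and $A>0$, let
$$F^{b,a}(z,v)=\int F(z-u,\,v-a-bu)\,\phi_A(u)\,du .$$
Take $x_i=x_i^0+U_i$, where the $U_i$ have densities $\phi_{A_i}$ and are independent of each other and of the errors. Put $y_i=x_i^0-\bar x_n^0$. With $A=A_i$, the vector $(\xi_i-x_i^0,\ \eta_i-\theta-\beta x_i^0)$ has density $f^{\beta,0}$ under $(\theta,\beta)$ and density $f^{\beta+\Delta,\Delta y_i}$ under $(\theta-\Delta\bar x_n^0,\ \beta+\Delta)$.

The total variation distance $V_n(\beta,\Delta)$ between the two laws of the sample does not depend on $\theta$, and
\begin{equation}\label{TV}
V_n(\beta,\Delta)\le\frac12\sum_{i=1}^nD_i(f),\qquad
D_i(F):=\big\|F^{\beta+\Delta,\Delta y_i}-F^{\beta,0}\big\|_1 .
\end{equation}
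For any estimator, the two probabilities of missing the true slope by at least $\Delta/2$ have sum at least $1-V_n(\beta,\Delta)$. We bound $V_n$ in two lemmas.

\begin{lem}\label{one}
Let $F\ge0$ be in $L^2$ and vanish outside the disc of radius $R$ about the origin. Let $\mu$ be a $d$-measure, $\Delta>0$ and $h_i=\Delta(|y_i|+A_i)$. Then, with $C$ depending only on $\mu$ and $\phi$,
$$\int D_i(F)^2\,\mu(d\beta)\le C(A_i+R)R\,(h_i/A_i)^d\,\|F\|_2^2 .$$
\end{lem}

\begin{proof}
We omit the index $i$. The difference $H=F^{\beta+\Delta,\Delta y}-F^{\beta,0}$ has integral zero, so $\|H\|_1$ is twice the integral of its negative part. That part is supported where $F^{\beta,0}>0$, hence in
$$\{|z|\le A+R,\ |v-\beta z|\le(1+|\beta|)R\}.$$
By the Cauchy--Schwarz inequality, $\|H\|_1^2\le C(A+R)R\|H\|_2^2$. Further,
$$\hat H(s,t)=\hat F(s,t)\,\hat\psi_t(s+\beta t),\qquad \psi_t(u)=\phi_A(u)\big(e^{\mathrm{i}t\Delta(y+u)}-1\big),$$
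and $A\|\psi_t\|_2^2\le C\min(1,t^2h^2)\le C(|t|h)^d$. Lemma \ref{sieve} gives
$$\int|\hat\psi_t(s+\beta t)|^2\mu(d\beta)\le C(h/A)^d$$
for all $s$ and $t\neq0$. Plancherel's theorem completes the proof.
\end{proof}

\begin{lem}\label{many}
Fix a law in $\FF$ and a design $x^0$ satisfying (\ref{A}), and let $A_i=i^{1/p}$. There is a summable sequence $e_j\ge2^{-j}$, depending only on the law, with the following property. For each $d$-measure $\mu$ there is $C$ such that, for all large $n=2^j$ and all $\Delta>0$,
$$\mu\{\beta:V_n(\beta,\Delta)>1/2\}\le C\,e_j^{\kappa}\,n^{\sigma-d/p}(\Delta\tau_n)^d .$$
\end{lem}

\begin{proof}
Let $\Lambda(w)=\max(1,|w|^p,f(w)^{q-1})$, so that $\ee\Lambda(W_1)<\infty$. For $k\ge0$ let $\lambda_k$ be the least number with $\pp(\Lambda(W_1)>\lambda_k)\le2^{-k-2}$. Then $\lambda_k\ge1$ and $\sum_k2^{-k}\lambda_k\le8\,\ee\Lambda(W_1)$. In particular $\lambda_j\le n$ for large $j$.

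Put $\lambda_{-1}=0$ and $f_k=f\mathbf 1\{\lambda_{k-1}<\Lambda\le\lambda_k\}$. This function vanishes outside the disc of radius $R_k=\lambda_k^{1/p}$, is at most $\lambda_k^{1/(q-1)}$, and has integral at most $2^{-k}$. Hence $R_k\|f_k\|_2^2\le2^{-k}\lambda_k^\kappa$. The part of $f$ where $\Lambda>\lambda_j$ has mass at most $1/(4n)$, so (\ref{TV}) gives
$$V_n\le\tfrac14+Z,\qquad Z=\sum_{k\le j}\sum_{i\le n}D_i(f_k).$$
For $k\le j$ we have $\sum_i(A_i+R_k)A_i^{-d}\le Cn^{1+(1-d)/p}$. By (\ref{A}), the average of the $h_i$ is at most $\Delta(\tau_n+\sqrt n)\le2\Delta\tau_n$, so $\sum_ih_i^d\le n(2\Delta\tau_n)^d$. Lemma \ref{one} and the inequalities of Minkowski and Cauchy--Schwarz yield
$$\|Z\|_{L^2(\mu)}\le Cn^{1+(1-d)/(2p)}(\Delta\tau_n)^{d/2}\sum_{k\le j}(2^{-k}\lambda_k^\kappa)^{1/2}.$$
Now define
$$e_j=\sum_{k\le j}2^{-(j-k)(\kappa-1)/(2\kappa)}\,2^{-k}\lambda_k .$$
Since $\kappa>1$, this sequence is summable. Moreover,
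$$2^{-k}\lambda_k^\kappa\le2^{-(j-k)(\kappa-1)/2}\,n^{\kappa-1}e_j^\kappa\qquad(k\le j).$$
Therefore $\int Z^2d\mu\le Ce_j^\kappa n^{\sigma-d/p}(\Delta\tau_n)^d$, and Chebyshev's inequality gives the lemma.
\end{proof}

We can now prove (i), using the translation argument from the proof of Bahadur (1964) that superefficiency is confined to a null set. Let
\begin{equation}\label{aj}
a_j=2^{-j}\big(2^{-j/2}G_{2^j}\big)^{1/\kappa}.
\end{equation}
As $G_n$ is monotone, (\ref{test}) converges if and only if $\sum a_j$ does. So $M_j:=(a_j/e_j)^{\kappa/2}\to\infty$ along some subsequence. We restrict $n=2^j$ to this subsequence and put $\Delta_n=M_j/(G_n\sqrt{S_n})$.

Then $\Delta_n\tau_n=M_ja_j^{-\kappa}n^{-1-\kappa}$. Lemma \ref{many} with $d=1$ gives, for each $K$,
\begin{equation}\label{small}
\operatorname{Leb}\{|\beta|\le K:V_n(\beta,\Delta_n)>1/2\}\le C/M_j\to0 .
\end{equation}
Eventually $\Delta_n\sqrt{S_n}\le n^{-\kappa-1/2}e_j^{-\kappa}\le n^{-1/2}$. Also $|\bar x_n^0|\le|x_1^0|+\sqrt{S_n}$. Thus the vector $t_n=(-\Delta_n\bar x_n^0,\Delta_n)$ tends to zero.

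Let $\pi_n(\theta,\beta)$ be the probability that $|T_n-\beta|\ge\Delta_n/2$ under the random design. Let $B$ be the Borel set of points of $[-K,K]^2$ at which $\pi_n\to0$. We integrate
$$\pi_n(\theta,\beta)+\pi_n((\theta,\beta)+t_n)\ge1-V_n(\beta,\Delta_n)$$
over $B\cap(B-t_n)$, a set whose area tends to that of $B$. The left integral is at most $2\int_B\pi_n\to0$. By (\ref{small}), the right integral is at least $\operatorname{Leb}(B)/2-o(1)$. Hence $B$ is null.

Finally, suppose that at a point of $[-K,K]^2$ the sequence $G_n\sqrt{S_n}(T_n-\beta)$ is bounded in probability for every design with $|x_i-x^0_i|\le\sqrt i$. Since $M_j\to\infty$ and $|U_i|\le\sqrt i$, dominated convergence puts that point in $B$. This proves (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
The estimator starts from $\hat\beta_n$. It uses the LS residuals $\hat\nu_i=\eta_i-\bar\eta_n-\hat\beta_n(\xi_i-\bar\xi_n)$ to find observations whose errors lie near an arithmetic progression, and it corrects $\hat\beta_n$ with them. The next two lemmas serve all our examples.

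\begin{lem}\label{pilot}
Let $x^0$ be regular. In model (\ref{model}) the following hold uniformly over $\theta$, bounded $\beta$, and designs satisfying (\ref{near}).

(a) $\tau_n|\hat\beta_n-\beta|$ and $\max_{i\le n}|\hat\nu_i-\nu_i|$ are $O_\pp(n^{-1/2})$.

(b) Let $B_k$ be finitely many planar sets, possibly depending on $n$, and let $m_k=\pp(W_1\in B_k)$. Outside an event of probability at most $o(1)+2\sum_ke^{-cnm_k}$, each set $\{\xi_i:W_i\in B_k\}$ has diameter between $c\tau_n$ and $C\tau_n$.
\end{lem}

\begin{proof}
We have $\hat\beta_n-\beta=\sum(\xi_i-\bar\xi_n)\nu_i/\sum(\xi_i-\bar\xi_n)^2$. As in Miao, Yang and Shen (2007), split the numerator into
$$\sum(x_i-\bar x_n)\nu_i=O_\pp(\sqrt{S_n})\quad\text{and}\quad\sum(\delta_i-\bar\delta_n)\nu_i=O_\pp(n).$$
The square root of the denominator is $\sqrt{S_n(x)}+O_\pp(\sqrt n)$. Also $\max_i|\delta_i|=O_\pp(\sqrt n)=o_\pp(\tau_n)$, and $\hat\nu_i-\nu_i=-\bar\nu_n-(\hat\beta_n-\beta)(\xi_i-\bar\xi_n)$. Now (a) follows from (\ref{A}) and (\ref{B}).

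For (b), standardize $x_1,\dots,x_n$ to have mean $0$ and mean square $1$. The resulting numbers are bounded by a constant $M$, so their positive and negative parts both have mean at least $1/(2M)$. Hence at least $n/(4M^2)$ of them are $\ge1/(4M)$, and at least as many are $\le-1/(4M)$. Each of these two groups contains an index with $W_i\in B_k$, except with probability at most $e^{-cnm_k}$. Since $\max_i|\delta_i|=o_\pp(\tau_n)$, (b) follows.
\end{proof}

The correction is the familiar device of phase unwrapping. Given an index set $I$, choose $i,i'\in I$ with the largest and the smallest $\xi$, and put $X=\xi_i-\xi_{i'}$ and $Y=\eta_i-\eta_{i'}$. For $s>0$, let $\Phi(b;I,s)$ be a point of $\{(Y-ks)/X:k\in\zz\}$ nearest to $b$. If $I$ is empty or $X=0$, let it be $b$.

\begin{lem}\label{unwrap}
If $X>0$, $\dist(\nu_i-\nu_{i'},s\zz)\le w$ and $|b-\beta|X+w<s/2$, then $|\Phi(b;I,s)-\beta|\le w/X$.
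\end{lem}

\begin{proof}
Since $Y=\beta X+\nu_i-\nu_{i'}$, the progression has a point within $w/X$ of $\beta$. Its distance from $b$ is less than half of the spacing $s/X$.
\end{proof}

Now we construct the law. The sequence (\ref{aj}) is summable, and so is $a_j^*=\sum_k2^{-|j-k|/2}a_k\ge a_j$. The numbers $N_j=2^ja_j^*$ satisfy $2^{1/2}\le N_{j+1}/N_j\le2^{3/2}$. Choose $\rho_j\downarrow0$ with $\rho_j\ge1/j$ and $\sum a_j^*\rho_j^{-3q}<\infty$. Put
$$\gamma=2^{1/(4p)},\qquad L_j=N_j^{1/p},\qquad s_j=2^{-j}N_j^{-\kappa},$$
$$B_j=\{(z,v):\ |z|\le\rho_js_j,\ \ L_j\le v\le\gamma L_j,\ \ \dist(v,s_j\zz)\le\rho_js_j\}.$$
For $j\ge j_0$, with $j_0$ large, these sets are disjoint and have area of order $L_js_j\rho_j^2$. Spread mass $m_j=c_02^{-j}/\rho_j$ uniformly on each of $B_j$ and $-B_j$, where $c_0$ makes the total mass one. The density on $\pm B_j$ is at most $C\rho_j^{-3}N_j^{1/(q-1)}$. Hence
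$$\int f^q+\ee|W_1|^p\le C\sum_ja_j^*\rho_j^{-3q}<\infty,$$
and the law belongs to $\FF$.

Let $J=\lceil\log_2n\rceil$, $J'=\lceil\sqrt J\rceil$ and $I_j=\{i:\gamma^{-1/2}L_j<\hat\nu_i<\gamma^{3/2}L_j\}$. Start from $b=\hat\beta_n$ and replace $b$ by $\Phi(b;I_j,s_j)$ for $j=J',\dots,J$ in turn. Call the result $T_n$.

For fixed $\beta$, the differences $\nu_i-\varepsilon_i$ are bounded. Also $L_{j+1}\ge\gamma^2L_j$, and $nm_j\ge c2^{J-j}/\rho_{J'}$ for $j\ge J'$. By Lemma \ref{pilot}, with probability tending to one, $I_j=\{i:W_i\in B_j\}$ and $c\tau_n\le X\le C\tau_n$ at every step.

Before the first step, $\tau_n|b-\beta|=O_\pp(n^{-1/2})=o_\pp(s_{J'})$. Lemma \ref{unwrap} applies with $w=2(1+|\beta|)\rho_js_j$, and it gives $\tau_n|b-\beta|\le C\rho_js_j$ after step $j$. Since $s_j\le Cs_{j+1}$ and $\rho_j\le\rho_{J'}\to0$, the lemma applies again at the next step. At the end,
$$\tau_n|T_n-\beta|\le C\rho_Js_J\le C\rho_J\,2^{-J/2}/G_{2^J}\le C\rho_J/(\sqrt n\,G_n).$$
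This proves (ii).
\end{proof}

\head{3. THE EXCEPTIONAL VALUES OF PARAMETER $\beta$}

In this section we measure the set of slopes at which a faster rate is possible. At a single slope a constant estimator makes no error, so some local uniformity has to be required. Fix an error law and a regular design $x^0$. For $g>0$ put $r_n=n^{-g}S_n^{-1/2}$ and
$$\mathcal R_n(\beta,g)=\inf_{T_n}\ \sup\ \pp_{\theta,\beta',x}\big(|T_n-\beta'|\ge r_n\big).$$
The supremum is over all $\theta$, all $|\beta'-\beta|\le r_n\log n$, and all $x$ satisfying (\ref{near}). The slopes at which $n^g\sqrt{S_n}$ is locally attainable along a subsequence form the set
$$E(g)=\{\beta:\liminf_{n\to\infty}\mathcal R_n(\beta,g)=0\}.$$

The irrationality exponent $\omega(\beta)$ is the supremum of the $\omega$ for which $|\beta-a/k|<k^{-\omega}$ has integer solutions with arbitrarily large $k$. With this convention $\omega(\beta)=\infty$ for rational $\beta$. Always $\omega(\beta)\ge2$, with equality almost everywhere. We need two classical facts on the Hausdorff dimension $\dim$.

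\begin{lem}\label{classical}
(a) (Frostman; Mattila (1995), Theorem 8.8) A Borel subset of $\rr$ of dimension greater than $d>0$ supports a nonzero $d$-measure.

(b) (Jarn\'{\i}k and Besicovitch; Falconer (2003), Theorem 10.3) For $\omega\ge2$, $\dim\{\beta:\omega(\beta)>\omega\}=2/\omega$.
\end{lem}

\begin{thm}\label{dimension}
Assume (\ref{range}). For every law in $\FF$, every regular design and every $g>\kappa+1/2$,
\begin{equation}\label{dim}
\dim E(g)\le\frac{\sigma}{g+1/2+1/p}.
\end{equation}
\end{thm}

\begin{thm}\label{dioph}
Assume (\ref{range}), and let
$$g^*(\beta)=\frac\sigma2\,\omega(\beta)-\frac1p-\frac12 .$$
There is a law in $\FF$ such that, for every regular design, every $\beta$ and every $g>0$, we have $\beta\in E(g)$ if $g<g^*(\beta)$, and $\beta\notin E(g)$ if $g>g^*(\beta)$. For this law equality holds in (\ref{dim}) for all $g>\kappa+1/2$.
\end{thm}

\begin{remarks}
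For $p=q=2$ the bound (\ref{dim}) is $3/(g+1)$, and $g^*(\beta)=3\omega(\beta)/2-1$. One sequence of estimators, which does not depend on $\beta$, $g$ or the design, attains all the rates in Theorem \ref{dioph}. The use of lattices to produce exceptional projections goes back to Kaufman and Mattila (1975). Diophantine properties also govern the rates found by Johnstone and Raimondo (2004), where they are properties of a known convolution kernel.
\end{remarks}

\begin{proof}[Proof of Theorem \ref{dimension}]
By (\ref{B}),
$$0\le S_n-S_{n-1}=\tfrac n{n-1}(x_n^0-\bar x_n^0)^2\le CS_n/n .$$
So $r_{2n}\le r_n\le Cr_{2n}$ for large $n$. Put $\Delta_j=2r_{2^{j-1}}$ and $A_i=i^{1/p}$. Let $H$ be the Borel set of $\beta$ with $V_{2^j}(\beta,\Delta_j)>1/2$ for infinitely many $j$.

For large $j$ and $2^{j-1}<n\le2^j$ we have $2r_n\le\Delta_j\le r_n\log n$. Dropping observations does not increase total variation. So if $\beta\notin H$, the two-point bound gives $\mathcal R_n(\beta,g)\ge1/4$ for all large $n$. Thus $E(g)\subset H$.

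Let $d<1$ exceed the right side of (\ref{dim}), and let $\mu$ be a $d$-measure. By Lemma \ref{many},
$$\mu\{V_{2^j}(\beta,\Delta_j)>1/2\}\le C\,2^{j(\sigma-d(g+1/2+1/p))},$$
which is summable. Hence $\mu(H)=0$, and Lemma \ref{classical}(a) gives $\dim H\le d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dioph}]
\emph{The law.} For $j\ge j_0$, with $j_0$ large, and $1\le l\le j^2$, put
$$L_j=2^{j/p},\quad \ell_j=L_j/j^3,\quad Q_j=2^{j\sigma/2},\quad w_l=2^{-l},\quad h_{jl}=Q_jw_l,$$
and $v_{jl}=L_j+l(L_{j+1}-L_j)/j^2$. Let
\begin{equation}\label{Psi}
\Psi_j(t)=Q_j\sum_{k\in\zz}\phi(Q_j(t-k))=\sum_{k\in\zz}\hat\phi(2\pi k/Q_j)e^{2\pi\mathrm{i}kt},
\end{equation}
and define a probability density by $\chi_{jl}(z)=Z_{jl}^{-1}\phi_{\ell_j}(z)\Psi_j(z/h_{jl})$. It is supported on points of $[-\ell_j,\ell_j]$ within $w_l$ of $h_{jl}\zz$.

Each bump of $\Psi_j(\cdot/h_{jl})$ has integral $h_{jl}$. The number of bumps that meet $[-\ell_j,\ell_j]$, and the number contained in $[-\ell_j/2,\ell_j/2]$, are both of order $1+\ell_j/h_{jl}$. So $Z_{jl}$ is of order $1+h_{jl}/\ell_j$, and
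\begin{equation}\label{chi}
Z_{jl}\ge c,\qquad \chi_{jl}\le CQ_j/\ell_j,\qquad \|\chi_{jl}'\|_1\le C/w_l .
\end{equation}
Let $f$ be the mixture of the densities $\chi_{jl}(z)\chi_{jl}(v\mp v_{jl})$, each with weight $m_j=c_02^{-j}j^{-6}$. Their supports are disjoint, and on those of level $j$ we have $f\le Cm_jQ_j^2/\ell_j^2\le C2^{j/(q-1)}$. Hence $\int f^q+\ee|W_1|^p\le C\sum j^2m_j2^j<\infty$, and the law belongs to $\FF$.

\emph{The estimator.} Let $j$ be the largest integer with $2^j\le n/(\log n)^8$. Let $\mathcal Q$ be the set of fractions with denominator at most $Q_j/j$, and let $I_l=\{i:|\hat\nu_i-v_{jl}|\le L_jj^{-5/2}\}$. Start from $b=\hat\beta_n$. For $l=1,\dots,j^2$, choose $a/k\in\mathcal Q$ nearest to $b$. If $\ell_j|b-a/k|>w_l$, stop. Otherwise replace $b$ by $\Phi(b;I_l,h_{jl}/k)$. Let $T_n$ be the last value of $b$.

Let the true slope $\beta'$ range over a bounded set. An error from a component centred at $\pm v_{j'l'}$ gives $|\nu_i\mp v_{j'l'}|\le C\ell_{j'}$, and this centre is at distance at least $cL_{j'}/j'^2$ from all other centres. Also $nm_j\ge c(\log n)^2$. By Lemma \ref{pilot}, with probability tending uniformly to one, each $I_l$ consists exactly of the observations from the component centred at $v_{jl}$, and its $X$ lies between $c\tau_n$ and $C\tau_n$. We may also assume $\tau_n|\hat\beta_n-\beta'|\le1/2$.

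We claim that $\tau_n|b-\beta'|\le C_1w_l$ before step $l$, for a constant $C_1\geq1$. This holds for $l=1$. Assume it for $l$. Since $\ell_j\le\sqrt n=o(\tau_n)$, we get $\ell_j|b-\beta'|\le w_l/2$. If the procedure does not stop, then $\ell_j|\beta'-a/k|\le2w_l$. For $i\in I_l$, the number
$$\nu_i-v_{jl}=(\varepsilon_i-v_{jl})-\frac ak\,\delta_i-\Big(\beta'-\frac ak\Big)\delta_i$$
is then within $C_2w_l$ of $(h_{jl}/k)\zz$, where $C_2$ depends only on the bound for $\beta'$. The spacing $h_{jl}/k$ is at least $jw_l$. For large $n$, Lemma \ref{unwrap} therefore proves the claim for $l+1$, provided $C_1\ge4C_2/c$.

If the procedure stops at step $l$, then $\ell_j\dist(\beta',\mathcal Q)\ge w_l/2$. So in all cases
\begin{equation}\label{error}
\tau_n|T_n-\beta'|\le C\big(\ell_j\dist(\beta',\mathcal Q)+2^{-j^2}\big).
\end{equation}
For $|\beta'-\beta|\le r_n\log n$, replacing $\beta'$ by $\beta$ on the right costs $o(\tau_nr_n)$, because $\ell_j\log n\le\sqrt n$.

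Let $g<g^*(\beta)$. Choose $\omega'<\omega(\beta)$ with $\sigma\omega'/2-1/p>g+1/2$. For each solution of $|\beta-a/k|<k^{-\omega'}$ with large $k$, take the least $j\ge j_0$ with $Q_j/j\ge k$, and an $n$ that corresponds to this $j$. Then $k=n^{\sigma/2-o(1)}$, and
$$\ell_j\dist(\beta,\mathcal Q)+2^{-j^2}\le n^{1/p-\sigma\omega'/2+o(1)}=o(n^{-g-1/2})=o(\tau_nr_n).$$
By (\ref{error}), $\beta\in E(g)$.

\emph{The lower bound.} Let $g>g^*(\beta)$. Choose $\omega'>\omega(\beta)$ and $\zeta>0$ such that
$$\alpha:=\sigma\omega'/2-1/p\quad\text{satisfies}\quad \alpha+2\zeta<g+1/2 .$$
Note that $\alpha>1$. We use (\ref{TV}) with $A_i=\sqrt n$ and $\Delta=2r_n$. It suffices to show that $D_i(f)=o(1/n)$ uniformly in $i\le n$, for then $\liminf\mathcal R_n(\beta,g)\ge1/2$.

By regularity, $\Delta(|y_i|+A_i)\le Cn^{-g-1/2}$. Hence every smooth compactly supported $F$ satisfies
\begin{equation}\label{lip}
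D_i(F)\le Cn^{-g-1/2}\|\partial_vF\|_1 .
\end{equation}
The components with $2^j>n$ have total mass $o(1/n)$. Let $F$ be a component with $2^j\le n$. There are two cases.

Suppose first that $w_l\ge2^{-j\alpha}n^{-2\zeta}$. By (\ref{chi}) and (\ref{lip}),
$$m_jD_i(F)\le Cj^{-6}n^{\alpha-1+2\zeta-g-1/2}.$$
The sum over all such components is $o(1/n)$.

Suppose next that $w_l<2^{-j\alpha}n^{-2\zeta}$, and put $K=Q_jn^{\zeta/\omega'}$. Since $\omega'>\omega(\beta)$, all nonzero integer pairs with $|k_1|,|k_2|\le K$ satisfy $|k_1+\beta k_2|\ge cK^{1-\omega'}$. By (\ref{A}) we have $\Delta\le n^{-g-1}$ for large $n$, while $K^{\omega'}\le n^{\alpha+1/p+\zeta}\le n^{g+1-\zeta}$. So the same inequality, with a smaller $c$, holds for $\beta+\Delta$. For both $b=\beta$ and $b=\beta+\Delta$ it follows that
\begin{equation}\label{freq}
\frac{\ell_j|k_1+bk_2|}{h_{jl}}\ge\frac{c\,2^{-j\alpha}n^{-\zeta}}{j^3w_l}\ge n^{\zeta/2}.
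\end{equation}

Insert the series (\ref{Psi}) twice in the integral that defines $F^{b,a}(z,v)$. Since $\hat\phi$ decreases faster than any power, the terms with $\max(|k_1|,|k_2|)>K$ contribute $O(n^{-M})$ for every $M$. Each other term is a bounded multiple of
$$\int\phi_{\sqrt n}(u)\,\phi_{\ell_j}(z-u)\,\phi_{\ell_j}(v\mp v_{jl}-a-bu)\,e^{-2\pi\mathrm{i}(k_1+bk_2)u/h_{jl}}\,du .$$
The derivative of order $M$ of the product of the three densities has $L^1$ norm $O(\ell_j^{-M})$. By (\ref{freq}) and repeated integration by parts, each such term with $(k_1,k_2)\ne0$ is $O(n^{-M})$ for every $M$. Their number is polynomial in $n$. Therefore, uniformly in $j$, $l$ and $a$,
$$F^{b,a}=Z_{jl}^{-2}F_0^{b,a}+O(n^{-3}),\qquad F_0(z,v)=\phi_{\ell_j}(z)\phi_{\ell_j}(v\mp v_{jl}).$$
Both $F^{b,a}$ and $F_0^{b,a}$ vanish outside a set of area $O(n)$. Applying (\ref{lip}) to $F_0$, we obtain $D_i(F)\le Cn^{-g-1/2}+Cn^{-2}=o(1/n)$, uniformly over these components. Hence $\beta\notin E(g)$.

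Finally, $E(g)$ contains every $\beta$ with $\omega(\beta)>2(g+1/2+1/p)/\sigma$. Lemma \ref{classical}(b) gives equality in (\ref{dim}).
\end{proof}

\head{4. FURTHER DISCUSSIONS}

In the two examples above, $\delta_i$ and $\varepsilon_i$ are dependent. We now show that the exponent $\kappa+1/2$ in Theorem \ref{main} remains sharp for independent errors. The same construction shows that the bound is caused by the measurement error.

\begin{prop}\label{indep}
Assume (\ref{range}). There is a bounded symmetric variable $\varepsilon_1$ with a bounded density for which the following hold.

(i) There are a variable $\delta_1$ independent of $\varepsilon_1$, with the law of $W_1$ in $\FF$, and estimators $T_n$ such that $n^g\sqrt{S_n}(T_n-\beta)\xrightarrow{\pp}0$ for all $g<\kappa+1/2$, all $\theta$, all $\beta\ne0$ and all regular designs.

(ii) If $\delta_1=0$, there are estimators with this property for all $g$ and all $\beta$.
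\end{prop}

\begin{proof}
Both variables are taken symmetric. With probability proportional to $l^{-3}$, for $l\ge l_0$ with $l_0$ large, let $|\varepsilon_1|$ be uniform on
$$K_l=\{v\in[1/(2l+1),1/(2l)]:\ \dist(v,2^{-l}\zz)\le2^{-l}/l\}.$$
This set has length of order $l^{-3}$, so the density is bounded. If an estimate of $\varepsilon_i$ has error less than $n^{-0.45}$, then for $l\le n^{1/5}$ and large $n$, we have $\varepsilon_i\in K_l$ exactly when the estimate is within $n^{-0.45}$ of $K_l$.

For (ii), Lemma \ref{pilot}(a) shows that the residuals identify the sets $I_l=\{i:\varepsilon_i\in K_l\}$ for $\sqrt{\log n}\le l\le n^{1/5}$, with probability tending to one. Lemma \ref{pilot}(b) applies because $nl^{-3}\ge n^{2/5}$. Start from $\hat\beta_n$ and apply $\Phi(\cdot\,;I_l,2^{-l})$ for these $l$ in increasing order. Lemma \ref{unwrap} applies at each step with $w=C2^{-l}/l$, and the result satisfies $\tau_n|T_n-\beta|\le C2^{-n^{1/5}}$.

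For (i), put $\Gamma_j=j\zz\cap[2^{j/p},\gamma2^{j/p}]$ and $u_j=2^{-j(1+\kappa)}$, where $\gamma=2^{1/(4p)}$. With probability proportional to $2^{-j}j^{-2}$, for $j\ge j_0$, let $|\delta_1|$ be uniform on the $u_j$-neighbourhood of $\Gamma_j$. Its density there is at most $C2^{j(\kappa-1/p)}=C2^{j/(q-1)}$, so the joint law belongs to $\FF$.

Let $j$ be the largest integer with $2^j\le n/(\log n)^8$. By Lemma \ref{pilot}(a), $\max_i|\delta_i+\hat\nu_i/\hat\beta_n|=O_\pp(1)$. Keep the observations for which $-\hat\nu_i/\hat\beta_n$ is within $j/3$ of a point $d_i\in\Gamma_j$. With probability tending to one, these are exactly the observations with $\dist(\delta_i,\Gamma_j)\le u_j$, and $|\delta_i-d_i|\le u_j$ for each of them. Uniformly over them,
$$\hat\nu_i+\hat\beta_nd_i=\varepsilon_i+O_\pp(n^{-1/2}).$$
So we can identify the set $I_l$ of kept observations with $\varepsilon_i\in K_l$.

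Replace $\xi_i$ by $\xi_i-d_i$. This moves $\xi_i$ by $o(\tau_n)$ and turns $\nu_i$ into $\varepsilon_i+O(u_j)$. Now run the procedure of (ii) up to the largest $l$ with $2^{-l}/l\ge u_j$. Each class that is used has probability at least $c(\log n)^3/n$, so Lemmas \ref{pilot} and \ref{unwrap} apply as before. We obtain $\tau_n|T_n-\beta|\le Cu_j=n^{-1-\kappa+o(1)}$ with probability tending to one, which proves (i).
\end{proof}

We have not determined the fastest rate outside the range (\ref{range}). For instance, take errors with finite variance and a bounded joint density. Theorem \ref{main}(i), with $p=2$ and $q$ close to $3$, excludes every gain $n^g$ with $g>3/2$. The proof of Proposition \ref{indep}(i), run with $p=2$ and $\kappa=1/2$, gives a bounded density and every gain $n^g$ with $g<1$. The critical exponent for this class thus lies in $[1,3/2]$, and its value remains open.

\head{BIBLIOGRAPHY}

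\bib Bahadur, R.R. (1964). On Fisher's bound for asymptotic variances. {\it Ann. Math. Statist.}, {\bf 35}, 1545-1552.

\bib Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

\bib Falconer, K.J. (1982). Hausdorff dimension and the exceptional set of projections. {\it Mathematika}, {\bf 29}, 109-115.

\bib Falconer, K.J. (2003). {\it Fractal Geometry. Second Edition.} Wiley, Chichester.

\bib Gallagher, P.X. (1967). The large sieve. {\it Mathematika}, {\bf 14}, 14-20.

\bib Ibragimov, I.A. and Has'minskii, R.Z. (1981). {\it Statistical Estimation: Asymptotic Theory.} Springer-Verlag, New York.

\bib Johnstone, I.M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. {\it Ann. Statist.}, {\bf 32}, 1781-1804.

\bib Kaufman, R. (1968). On Hausdorff dimension of projections. {\it Mathematika}, {\bf 15}, 153-155.

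\bib Kaufman, R. and Mattila, P. (1975). Hausdorff dimension and exceptional sets of linear transformations. {\it Ann. Acad. Sci. Fenn. Ser. A I Math.}, {\bf 1}, 387-392.

\bib Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.}, {\bf 1}, 38-53.

\bib Liu, J.X. and Chen, X.R. (2005). Consistency of LS estimator in simple linear EV regression models. {\it Acta Math. Sci.}, {\bf 25B}, 50-58.

\bib Marstrand, J.M. (1954). Some fundamental geometrical properties of plane sets of fractional dimensions. {\it Proc. London Math. Soc. (3)}, {\bf 4}, 257-302.

\bib Martsynyuk, Yu.V. (2007). New multivariate central limit theorems in linear structural and functional error-in-variables models. {\it Electron. J. Statist.}, {\bf 1}, 347-380.

\bib Martsynyuk, Yu.V. (2013). On consistency of the least squares estimators in linear errors-in-variables models with infinite variance errors. {\it Electron. J. Statist.}, {\bf 7}, 2851-2874.

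\bib Mattila, P. (1995). {\it Geometry of Sets and Measures in Euclidean Spaces.} Cambridge Univ. Press, Cambridge.

\bib Miao, Y., Yang, G. and Shen, L. (2007). The central limit theorem for LS estimator in simple linear EV regression models. {\it Comm. Statist. Theory Methods}, {\bf 36}, 2263-2272.

\bib Smith, R.L. (1994). Nonregular regression. {\it Biometrika}, {\bf 81}, 173-183.

\bib Zhang, Y., Liu, X., Yu, Y. and Hu, H. (2020). Asymptotic normality and mean consistency of LS estimators in the errors-in-variables model with dependent errors. {\it Open Math.}, {\bf 18}, doi:10.1515/math-2020-0052.

\end{document}
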